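# Finiteness of Dirichlet process integrals by way of Pólya's urn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a Dirichlet process whose parameter is a finite non-zero measure $\alpha$, and let $g$ be a real measurable function. Feigin and Tweedie showed that $\int|g|\,dP$ is a.s. finite if $\int\log(1+|g|)\,d\alpha<\infty$, and a.s. infinite otherwise. We prove both statements at once by applying the Borel–Cantelli lemmas to a sample from $P$. The only facts needed are the moments of the Dirichlet distribution and the growth of the harmonic series.

## 1. Introduction

The Dirichlet process of Ferguson [**4**] is specified by a finite non-zero measure $\alpha$ on a measurable space $\Xi$. It is a random probability measure $P$ such that, for every finite measurable partition $B_1,\dots,B_m$ of $\Xi$,

$$(P(B_1),\dots,P(B_m))\sim\text{Dirichlet}\,(\alpha(B_1),\dots,\alpha(B_m)),\tag{1}$$

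with $P(B_j)=0$ a.s. when $\alpha(B_j)=0$. We write $M=\alpha(\Xi)$ and $Q=\alpha/M$.

For complete separable metric $\Xi$ and real measurable $g$, Feigin and Tweedie [**3**, theorem 4] proved that $\int|g|\,dP$ is a.s. finite or a.s. infinite according as $\int\log(1+|g|)\,d\alpha$ converges or diverges. They obtained one half from a drift criterion for Markov chains, and the other by refining a method of Hannum *et al.* [**5**].

Two shorter routes are known. The first rests on the identity of Cifarelli and Regazzini [**2**],

$$E\Big(1+t\int|g|\,dP\Big)^{-M}=\exp\Big(-\int\log(1+t|g|)\,d\alpha\Big)\qquad(t>0).\tag{2}$$

One establishes (2), or its complex form, for simple functions by means of gamma variables or Lauricella's integral, extends it by approximation, and lets $t\to0$. See Vershik *et al.* [**13**], Lijoi and Regazzini [**8**, theorem 1] and Pitman [**10**, corollaries 31 and 32]. The second route represents $P$ by the stick-breaking series of Sethuraman [**11**], shows that the weights decay geometrically, and then tests a random series for convergence. As we recall it, Sethuraman's short proof [**12**] is of this kind; we have not been able to consult its text.

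Here we use no transform, no approximation of $g$ and no representation of $P$. We look instead at a sample $X_1,X_2,\dots$ from $P$. As in the classical converse to the strong law, the integral is infinite exactly when $|g(X_n)|>n$ infinitely often. The sample can be generated by an urn, in which each term is either a fresh draw from $Q$ or a copy of an earlier term. The key observation is that *the copies can be ignored*, since a copy brings the same value against a higher threshold. The fresh draws occur independently, with probability of order $1/n$ at time $n$, and summing these probabilities produces the logarithm.

The urn is due to Blackwell and MacQueen [**1**], and Lemma 1 is the elementary part of their theorem. We include its proof so that the argument starts from (1). The independence of the fresh draws and their logarithmic number go back to Korwar and Hollander [**7**]. What we have not found elsewhere is the use of these facts, through Lemma 2, to prove the criterion. That proof is completed in Theorem 1. The last section, which is not needed for it, records what the argument gives for other urns.

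## 2. Two properties of the urn

Take independent random variables $\xi_1,J_1,\xi_2,J_2,\dots$, where $\xi_n$ has law $Q$ and

$$\mathbb P(J_n=0)=\frac{M}{M+n-1},\qquad \mathbb P(J_n=i)=\frac1{M+n-1}\quad(1\leqslant i<n).$$

Define

$$X_n=\begin{cases}\xi_n&\text{if }J_n=0\quad\text{(a fresh draw)},\\ X_{J_n}&\text{if }J_n\geqslant1\quad\text{(a copy)}.\end{cases}\tag{3}$$

For a probability measure $p$ on $\Xi$, let $p^\infty$ be the law of an i.i.d. sequence with marginal $p$. We first check that $(X_n)$ is distributed as a sample from $P$.

LEMMA 1. *For every set $A$ in the product $\sigma$-field of $\Xi^{\mathbb N}$,*

$$\mathbb P\big((X_n)\in A\big)=E\,P^\infty(A).\tag{4}$$

*Proof.* Both sides are probability measures in $A$, so it suffices to treat $A=\{x:x_1\in C_1,\dots,x_n\in C_n\}$. By additivity we may suppose that each $C_r$ is a cell of one finite partition $B_1,\dots,B_m$. Let $B_j$ occur $n_j$ times among $C_1,\dots,C_n$.

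By (3), given the earlier terms, $X_r$ falls in $B_j$ with probability

$$\frac{\alpha(B_j)+\#\{i<r:X_i\in B_j\}}{M+r-1}.$$

Multiplying over $r$ shows that the left side of (4) is $\prod_j\alpha(B_j)^{(n_j)}/M^{(n)}$, where $a^{(k)}=a(a+1)\cdots(a+k-1)$ and $a^{(0)}=1$. This is the usual formula for the moment $E\prod_jP(B_j)^{n_j}$ of the Dirichlet distribution (1), and that moment is the right side of (4). ∎

The second property holds for every realization of the urn.

LEMMA 2. *Let $g:\Xi\to[0,\infty)$ be measurable, and put $F_n=\{J_n=0,\ g(\xi_n)>n\}$. Then $g(X_n)>n$ infinitely often if and only if infinitely many $F_n$ occur.*

*Proof.* On $F_n$ we have $g(X_n)>n$, which gives one direction. For the other, suppose that $g(X_n)>n$, and trace $X_n$ back to the fresh draw $\xi_m$ from which it comes. Then $m\leqslant n<g(\xi_m)$. Thus $F_m$ occurs, and this $m$ accounts for only finitely many $n$. ∎

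## 3. Finiteness of the integral

We can now prove the theorem of Feigin and Tweedie. No topology on $\Xi$ is involved.

THEOREM 1. *Let $P$ be a Dirichlet process with finite non-zero parameter $\alpha$ on a measurable space $\Xi$, and let $g:\Xi\to\mathbb R$ be measurable. Then $\int|g|\,dP<\infty$ a.s. if $\int\log(1+|g|)\,d\alpha<\infty$, and $\int|g|\,dP=\infty$ a.s. otherwise.*

*Proof.* We may take $g\geqslant0$. Let $A$ be the set of sequences $x$ with $g(x_n)>n$ infinitely often. For any probability measure $p$, the series $\sum_np(g>n)$ and the integral $\int g\,dp$ are finite or infinite together. Hence, by the Borel–Cantelli lemmas, $p^\infty(A)$ is $1$ if $\int g\,dp=\infty$ and $0$ otherwise. Lemmas 1 and 2 now give

$$\mathbb P\Big(\int g\,dP=\infty\Big)=E\,P^\infty(A)=\mathbb P(F_n\text{ infinitely often}).\tag{5}$$

The events $F_n$ are independent, since $F_n$ depends only on $(J_n,\xi_n)$. By the Borel–Cantelli lemmas again, (5) equals $0$ or $1$ according as

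$$\sum_{n\geqslant1}\mathbb P(F_n)=\sum_{n\geqslant1}\frac{\alpha(g>n)}{M+n-1}=\int H(g)\,d\alpha,\qquad H(t)=\sum_{1\leqslant n<t}\frac1{M+n-1},\tag{6}$$

is finite or infinite. The harmonic sum $H(t)$ differs from $\log(1+t)$ by a function bounded on $[0,\infty)$, and $\alpha$ is finite. So (6) is finite if and only if $\int\log(1+g)\,d\alpha<\infty$. ∎

Theorems 2 and 3 of [**3**] are immediate consequences. Infinite values of $g$ may also be allowed. Put $N=\{|g|=\infty\}$. If $\alpha(N)=0$, then $P(N)=0$ a.s. and we may redefine $g$ on $N$. If $\alpha(N)>0$, then $P(N)>0$ a.s. by (1), and both integrals are infinite.

Unlike (2), the argument does not identify the distribution of the integral. It shows that this distribution is not needed to decide finiteness.

## 4. The origin of the logarithm

Let $K(t)=\#\{n:1\leqslant n<t,\ J_n=0\}$ be the number of fresh draws before time $t$. For the urn above $EK(t)=MH(t)$, so the logarithm in Theorem 1 measures the growth of this number. The same count governs other urns.

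THEOREM 2. *Let $(\xi_n)$ be i.i.d. with law $Q$, and let $(J_n)$ be any random sequence, independent of $(\xi_n)$, with $J_n\in\{0,\dots,n-1\}$. Suppose that the sequence defined by (3) satisfies (4) for some random probability measure $P$. Then, for every measurable $g:\Xi\to\mathbb R$,*

$$\mathbb P\Big(\int|g|\,dP<\infty\Big)=\mathbb P\Big(\int K(|g|)\,dQ<\infty\Big).\tag{7}$$

*Proof.* Take $g\geqslant0$. Lemma 2 does not involve the law of $(J_n)$, so (5) still holds. Given $(J_n)$, the events $F_n$ are independent, and their probabilities sum to

$$\sum_{n:\,J_n=0}Q(g>n)=\int K(g)\,dQ.$$

Apply the Borel–Cantelli lemmas conditionally on $(J_n)$, and take expectations. ∎

For example, if $K(t)/t^\sigma$ converges a.s. to a finite positive limit, then (7) is $1$ or $0$ according as $\int|g|^\sigma\,dQ$ is finite or infinite. The urn of the two-parameter Poisson–Dirichlet process with index $0<\sigma<1$ has this property (Pitman [**9**, theorem 3.8]), and we recover the known criterion for that process (see James *et al.* [**6**]).
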